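# A Cheeger Inequality for Polarization under Eroding Influence in Reciprocal Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvim, Amorim, Knight, Quintero and Valencia proved that confirmation bias cannot prevent consensus in a strongly connected, non-radical society. They expected polarization to grow once influence adapts to disagreement. We study their model with *eroding* influence: at each step, the influence along an edge is multiplied by $1-\eta d$, where $d$ is the disagreement on that edge.

Consider a reciprocal network of conductance $h$. Assume that each agent retains a fixed share of its own belief, and that the range of initial beliefs is bounded away from $1$. We prove that all agents, except for a degree-weighted fraction $O(\eta\log^2(2/\eta)/h^{3/2})$, converge to exactly the same belief, whatever the size of the network. Conversely, a large group behind a cut of conductance well below $\eta$ can stay apart forever. The exponents $3/2$ and $1$ are both optimal. Hence, in a family of such networks with comparable degrees, the worst-case Esteban–Ray polarization of the limit beliefs vanishes as $\eta\to0$ if and only if large sets expand uniformly.

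Reciprocity cannot be weakened to balance. For every small $\eta$, a bounded number of agents can split an arbitrarily large, otherwise unanimous, balanced expander. We also prove a mean-square version of the upper bound that allows reciprocal reinforcement of influence and adversarial bots.

## 1. Introduction

Users of a social network revise their beliefs, and they also revise whom they believe. A source that keeps contradicting a user gradually loses that user's attention. Two processes therefore compete: communication brings beliefs together, while disagreement wears out the links that carry the communication.

Alvim et al. [AAK+23] modelled the first process. They added confirmation bias to DeGroot's model [DeG74] and measured polarization as in Esteban and Ray [ER94]. They proved that beliefs reach consensus on every weakly connected *circulation*, that is, a network where each agent exerts as much influence as it receives, unless all agents are radical. Their influence graph is fixed, so even the faintest link between two communities eventually reconciles them.

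The first direction they propose for future work is *dynamic influence*, which they expect to increase polarization and to model filter bubbles. They also ask which networks resist misinformation because of their topology.

General consensus theorems for time-varying networks [HT13, PKR+26] do not say which process wins. Their hypotheses concern the influence that survives along a run, and here this is the unknown. We look for a criterion that can be read from the *initial* network and does not depend on its size.

### Our approach

We keep the belief update of [AAK+23] and give its confirmation-bias factor a memory. A disagreement $d$ multiplies the corresponding influence by $1-\eta d$. Rate $\eta=0$ gives the original model. At rate $\eta=1$, influence is discounted by the product of all past confirmation-bias factors.

Under this rule an edge can carry only a finite amount of persuasion during its lifetime. The influence graph thus becomes a flow network with capacities, and sparse cuts obstruct consensus. The converse is harder, because agents do not use the capacities efficiently. Belief can flow back and forth across a cut until it is exhausted, and each group that breaks away can damage further edges.

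### Main Contributions

The results hold both with and without confirmation bias in the belief update. Constants depend on the two parameters of Remark 2.4 and on the polarization measure, but not on the number of agents.

1. **A giant camp.** On a reciprocal network of conductance $h$, all agents outside a set of weight $O(\eta\log^2(2/\eta)/h^{3/2})$ have the same limit belief (Theorem 4.3).
2. **A necessary and sufficient condition.** A family of reciprocal networks with comparable degrees resists polarization under slow erosion exactly when its large sets expand uniformly (Corollary 5.3).
3. **Optimal exponents.** Cliques withstand rates of order $h$, whereas some networks polarize at a rate of order $h^{3/2}\log^2(1/h)$ (Theorem 5.4).
4. **Balance is not enough.** For every $\eta\le1/8$, some bounded-degree expanding circulations go from near unanimity to three large camps (Theorem 5.5).
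5. **Reinforcement and misinformation.** A mean-square bound with the same threshold $h^{3/2}$ holds under arbitrary reciprocal reinforcement, and against bots whose share of influence is small compared with $\eta$ (Theorem 5.6).

Items 1–4 concern the erosion rule above. We do not claim that sparse cuts cause polarization under rules that can restore lost influence.

### Organization

Section 2 defines the model and Section 3 solves a small example. Section 4 presents the convergence results and Section 5 the conditions for polarization. Sections 6 and 7 discuss related and future work. All proofs are in Appendix A.

## 2. The Model

### 2.1 Static Elements of the Model

Let $\mathcal A$ be a finite set of agents. A *belief configuration* is a vector $B\in[0,1]^{\mathcal A}$. Fix a partition of $[0,1]$ into $k\ge2$ intervals, called *bins*, each of length at least $\ell>0$. Their endpoints other than $0$ and $1$ are the *borderline points*.

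**Definition 2.1** (Polarization [ER94, AAK+23]). Fix $K>0$ and $\alpha\in(0,2)$. Let $y_a$ be the midpoint of bin $a$, and let $p_a$ be the fraction of agents whose belief lies in that bin. Then
$$\rho(B)=K\sum_{a,b}p_a^{1+\alpha}p_b\,|y_a-y_b|.$$

An *influence graph* $\mathcal I$ specifies the influence $\mathcal I_{j,i}\in[0,1]$ of $j$ on $i$, with $\mathcal I_{i,i}=1$. It is *reciprocal* if $\mathcal I_{i,j}=\mathcal I_{j,i}$ for all $i,j$. It is *balanced*, or a *circulation*, if $\sum_j\mathcal I_{i,j}=\sum_j\mathcal I_{j,i}$ for all $i$.

Let $m_i=|\{j:\mathcal I_{j,i}>0\}|$ and $M=\sum_i m_i$. The *weight* of agent $i$ is $\nu_i=m_i/M$, and $\nu(S)=\sum_{i\in S}\nu_i$. The *degree ratio* is $r=\max_i m_i/\min_i m_i$. The weight of a set and the fraction of agents in it agree up to a factor $r$.

**Definition 2.2** (Conductance). For $S\subseteq\mathcal A$ and $\epsilon\in[0,1/2]$, let
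$$c(S)=\frac1M\sum_{i\in S,\ j\notin S}\mathcal I_{j,i},\qquad h_\epsilon=\min\Big\{\frac{c(S)}{\nu(S)}:\ S\ne\emptyset,\ \epsilon\le\nu(S)\le\tfrac12\Big\}.$$
If there is no such set, let $h_\epsilon=1$.

Thus $h_\epsilon\le1$. The usual conductance is $h=h_0$, and $h_\epsilon$ disregards groups of weight below $\epsilon$.

### 2.2 Dynamic Elements of the Model

Write $B^t$ and $\mathcal I^t$ for the beliefs and influences at time $t$, with $\mathcal I^0=\mathcal I$. Let $d^t_{i,j}=|B^t_i-B^t_j|$. The quantities $m_i,\nu,c,h_\epsilon$ always refer to the initial graph.

**Definition 2.3** (Eroding Influence). Given a rate $\eta\in(0,1]$, beliefs and influences evolve by
$$B^{t+1}_i=B^t_i+\frac1{m_i}\sum_j\beta^t_{i,j}\,\mathcal I^t_{j,i}\,(B^t_j-B^t_i),\tag{1}$$
$$\mathcal I^{t+1}_{j,i}=(1-\eta\, d^t_{i,j})\,\mathcal I^t_{j,i}.\tag{2}$$
In the *confirmation-bias update*, $\beta^t_{i,j}=1-d^t_{i,j}$. In the *classical update*, $\beta^t_{i,j}=1$.

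Equation (1) is the update of [AAK+23]. Rule (2) is a multiplicative-weights update [LW94] with disagreement as the loss. It preserves reciprocity. A neighbor's *share* of the outside influence on $i$ grows exactly when that neighbor disagrees with $i$ less than the influence-weighted average.

**Remark 2.4** (Assumptions). The upper bounds use two parameters $\theta,\kappa>0$.

- **(A1)** $\sum_{j\ne i}\mathcal I_{j,i}\le(1-\theta)m_i$ for every $i$.
- **(A2)** $\max_i B^0_i-\min_i B^0_i\le1-\kappa$.

By (A1), every agent retains a share $\theta$ of its own belief. This always holds with $\theta=1/\max_i m_i$, and it holds with $\theta=1/2$ if influences between distinct agents are at most $1/2$.

Assumption (A2) quantifies the condition, used in [AAK+23], that the beliefs $0$ and $1$ are not both present. Since (1) is a convex combination, beliefs stay in their initial range. Hence $\beta^t_{i,j}\ge\kappa$ at all times.

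## 3. Running Example

**Example 3.1** (Faintly Communicating Groups). Take two groups of equal size, with influence $0.5$ within each group and $0.1$ between them, as in [AAK+23]. Let one group start at belief $0.1$ and the other at $0.9$. Under static influence they reach consensus.

Now use the classical update with erosion. The gap $g_t$ between the groups and the cross influence $f_t$ satisfy
$$g_{t+1}=g_t-f_tg_t,\qquad f_{t+1}=f_t-\eta f_tg_t.$$
So $f_t-\eta g_t$ is constant and $f_tg_t\to0$. Therefore
$$g_\infty=\max\{0,\ 0.8-0.1/\eta\}.$$
The groups stay apart exactly when $\eta>1/8$. The conductance of the cut between them is $0.05$, and the threshold scales in proportion to it. $\lhd$

One might guess that the critical rate is always of the order of the conductance. Theorem 5.4 shows that it can be much smaller.

## 4. Belief and Polarization Convergence

### 4.1 Polarization at the limit

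Beliefs converge on every influence graph, because each change of belief uses up influence.

**Lemma 4.1** (Finite Traffic). *For all $i,j$ and $T$,*
$$\sum_{t\ge T}\mathcal I^t_{j,i}\,d^t_{i,j}\le\frac{\mathcal I^T_{j,i}}\eta,\qquad \sum_{t\ge T}|B^{t+1}_i-B^t_i|\le\frac1{\eta m_i}\sum_{j\ne i}\mathcal I^T_{j,i}.$$
*The limits $B^\infty$ and $\mathcal I^\infty$ exist, and $\mathcal I^\infty_{j,i}>0$ implies $B_i^\infty=B_j^\infty$.*

A *camp* is a maximal set of agents with the same limit belief. By the lemma, distinct camps have no influence on each other in the limit. They are the filter bubbles of this model.

**Lemma 4.2** (Limit Polarization). *If some camp has weight at least $1-\xi$, then $\rho(B^\infty)\le2Kr\xi$. If the belief of this camp is not borderline, the same bound holds for $\limsup_t\rho(B^t)$.*

### 4.2 Convergence under Reciprocal Expanding Influence

The following is our main result.

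**Theorem 4.3** (Giant Camp). *There is a constant $C=C(\theta,\kappa)$ such that the following holds. Let $\mathcal I$ be reciprocal, assume (A1) and (A2), and let $\epsilon\in[0,1/2]$ satisfy $h_\epsilon>0$. Then some camp has weight at least*
$$1-12\epsilon-C\,\frac{\eta\log^2(2/\eta)}{h_\epsilon^{3/2}}.$$

We need some notation for reciprocal graphs. For an edge $e=\{i,j\}$ with $i\neq j$, put $w^t_e=\mathcal I^t_{i,j}/M$ and $d_e^t=d^t_{i,j}$. For disjoint $U$ and $W$, let $w^t(U,W)$ be the sum of $w^t_e$ over the edges between them. Let $\partial S$ be the set of edges leaving $S$, so that $w^0(\partial S)=c(S)$. Define
$$\mathrm{tr}^t(S)=\sum_{e\in\partial S}w^t_ed^t_e,\qquad \delta^t=B^{t+1}-B^t,\qquad \|x\|^2=\sum_i\nu_ix_i^2.$$
We call $\mathrm{tr}^t(S)$ the *traffic* across $S$. At step $t$ the cut loses exactly $\eta\,\mathrm{tr}^t(S)$ of its influence.

The first ingredient bounds the total motion of the society. It requires no expansion.

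**Lemma 4.4** (Total Motion). *If $\mathcal I$ is reciprocal and (A1), (A2) hold, then*
$$\sum_{t\ge0}\log(t+2)\,\|\delta^t\|\le C(\theta,\kappa)\log^2(2/\eta).$$

Traffic across a level set of $B^t$ all goes one way, so motion controls it. Across other cuts, opposite flows may cancel. The second ingredient limits this cancellation when the cut is well attached to an expanding set.

**Lemma 4.5** (Traffic across a Cut). *Let $\mathcal I$ be reciprocal and assume (A2). Fix a time $t$, a number $\lambda\in(0,1]$, a set $S$, and a nonempty set $X\supseteq\mathcal A\setminus S$. Suppose that every $U\subseteq X$ with $\nu(U)\le\nu(X)/2$ satisfies*
$$\lambda\,\nu(U)+w^t(U\setminus S,S)\le20\,w^t(U,X\setminus U).\tag{3}$$
*Then, for every integer $N\ge1$,*
$$\mathrm{tr}^t(S)\le\frac{84N\|\delta^t\|}{\kappa\sqrt\lambda}+2^{1-N}.$$

To prove the theorem, we maintain a core of agents and discard from it every group that becomes poorly connected. We then follow a minimum cut around the discarded agents. Minimality gives (3), and the two lemmas bound the erosion of this cut over all time.

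## 5. Conditions for Polarization

### 5.1 Influence as Capacity

**Proposition 5.1** (Cut Capacity). *If $\mathcal I$ is reciprocal, then for every $S$ and every $t\le\infty$,*
$$\Big|\sum_{i\in S}\nu_i(B^t_i-B^0_i)\Big|\le\frac{c(S)}\eta.$$

Example 3.1 attains this bound in the limit when $\eta\ge1/8$.

Fix $\kappa\in(0,\ell]$. Let $\rho^*(\mathcal I,\eta)$ be the supremum of $\rho(B^\infty)$ over all initial beliefs satisfying (A2).

**Theorem 5.2** (Cheeger Inequality for Polarization). *Let $\mathcal I$ be reciprocal and satisfy (A1), and let $\epsilon\in(0,1/2]$.*

1. *If $h_\epsilon>0$, then $\rho^*(\mathcal I,\eta)\le2Kr\big(12\epsilon+C\eta\log^2(2/\eta)\,h_\epsilon^{-3/2}\big)$, with $C$ as in Theorem 4.3.*
2. *If $\eta\ge4h_\epsilon/\ell$, then some $B^0$ satisfying (A2) has $\rho(B^t)\ge K\epsilon/(4r)^4$ for every $t\le\infty$.*

**Corollary 5.3** (Resistant Networks). *Let $\mathcal F$ be a family of reciprocal influence graphs with bounded degree ratio, all satisfying (A1) with the same $\theta$. Then*
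$$\lim_{\eta\to0}\ \sup_{\mathcal I\in\mathcal F}\rho^*(\mathcal I,\eta)=0\quad\Longleftrightarrow\quad\inf_{\mathcal I\in\mathcal F}h_\epsilon(\mathcal I)>0\ \text{ for every }\epsilon\in(0,1/2].$$

### 5.2 Both Exponents Are Optimal

**Theorem 5.4** (Sharpness).

1. *A clique with an even number of agents and influence $f>0$ between distinct agents has $h_\epsilon=f/2$ for all $\epsilon$. Under (A2), it reaches consensus whenever $\eta\le\kappa f$.*
2. *For large $n$ there is a reciprocal graph on $2n$ agents, with $m_i\le5$ and $h\ge1/(4n)$, and there are initial beliefs, such that (A1) and (A2) hold with $\theta=\kappa=1/2$ and the following is true. At rate $\eta=n^{-3/2}\log^2n$, every camp has weight at most $5/8+o(1)$. With five equal bins, $\rho(B^\infty)$ is bounded away from $0$.*

So the threshold $h_\epsilon$ in Theorem 5.2(2) cannot be replaced by a higher power, and the exponent $3/2$ in Theorem 4.3 cannot be lowered.

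The second network is a cycle together with *observers*, each weakly linked to two points of the cycle. An observer hears one slightly higher and one slightly lower belief. The two pulls nearly cancel, yet both links wear out.

### 5.3 Circulations Can Create Polarization

With static influence, balance guarantees consensus just as reciprocity does. This fails under erosion, even on expanders.

**Theorem 5.5** (Polarizing Circulations). *There is an absolute constant $h_*>0$ such that, for every $\eta\in(0,1/8]$, there are a number $n_\eta$ and arbitrarily large circulations with $m_i\le7$ and $h\ge h_*$, with initial beliefs in $[0.02,0.98]$, such that:*

1. *all but at most $n_\eta$ agents start at belief $1/2$;*
2. *there are three camps, with beliefs in $[0.37,0.39]$, equal to $1/2$, and in $[0.61,0.63]$, each containing a fraction of the agents that tends to $1/3$ as the network grows.*

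With five equal bins, the initial polarization of these networks tends to $0$. Their limit polarization tends to a positive constant that does not depend on $\eta$.

### 5.4 Reinforcement and Misinformation

We now generalize the model in two ways.

**Reinforcement.** Influence among the agents of $\mathcal A$ may evolve in any way, provided that it stays reciprocal and
$$\mathcal I^{t+1}_{j,i}\ge(1-\eta\, d^t_{i,j})\,\mathcal I^t_{j,i}.\tag{4}$$
Agreement may thus strengthen links and repair damaged ones. An example is $\mathcal I^{t+1}=\mathcal I^t+\eta\,\mathcal I^t(1-\mathcal I^t)(1-2d^t)$, a discrete form of the logistic rule of [NGW23].

**Bots.** Agents may also listen to *bots* outside $\mathcal A$. A bot announces arbitrary values, which may depend on the history and on the listener. Its announcements enter (1) like beliefs, and its influence follows (2). Bots are counted in $m_i$ and in (A1). The quantities $M,\nu,c,h_\epsilon$ are computed over $\mathcal A$. Let $b$ be the total initial influence of the bots divided by $M$.

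**Theorem 5.6** (Robust Agreement). *In this setting, suppose that (A1) holds at all times, that all initial beliefs and announcements lie in a subinterval of $[0,1]$ of length $1-\kappa$, and that $h_\epsilon>0$. Let $\mu=\sum_i\nu_iB^0_i$. Then*
$$\limsup_{t\to\infty}\|B^t-\mu\|^2\le4\epsilon+\frac{288\,\eta^2}{\theta^2\kappa^2h_\epsilon^3}+\frac{4b}\eta.$$

For $b>0$, the choice $\epsilon=0$ and $\eta=hb^{1/3}$ gives an error $O(b^{2/3}/h)$. A reciprocal expander therefore stays close to the honest average even if bots hold a small constant share of all influence. In the static DeGroot model, a single stubborn bot converts everyone [AAAP21].

## 6. Related Work

### 6.1 Comparison to the Static Model

The conditions for lasting polarization in [AAK+23] are necessary conditions. For a wider class of biases, [AGKV24] characterizes consensus through the source components of the graph. In both works, whether consensus occurs on a connected reciprocal network does not depend on how strong its links are. Under erosion, expansion takes over the role of connectivity, and Corollary 5.3 gives a condition that is both necessary and sufficient.

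### 6.2 Other Related Work

**Adaptive networks.** The closest model is that of Nugent, Gomes and Wolfram [NGW23], continued in [NCG26]. They couple opinions to differential equations for edge weights, and show by analysis and simulation that adaptation can either help or hinder consensus. Adaptive weights in a bounded-confidence model are studied in [TWPL26]. Bosca and Ghrist [BG26] bound opinion change through a spectral gap that depends on the trajectory. Morărescu and Girard [MG11] relate clusters to algebraic connectivity when a confidence bound shrinks on a fixed schedule. We know of no earlier size-independent characterization, through cuts of the initial graph, of polarization under adaptive influence.

**Flocking.** In the Cucker–Smale model, weights decay with the accumulated *signed* difference of velocities. For all-to-all interaction on the line, the clusters can be predicted exactly [HKPZ19]. The proof of Theorem 5.4(1) adapts the Lyapunov argument of Ha and Liu [HL09].

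**Robust learning.** Amir et al. [AAAP21] give a variant of DeGroot dynamics that withstands bots on graphs of moderate growth with independent signals. Theorem 5.6 concerns expanders and arbitrary initial beliefs. Agreement among all but a few nodes of a sparse network goes back to [DPPU88].

**Techniques.** Greedy pruning of a damaged expander is standard; see [SW19]. Our minimum-cut potential resembles the objective in [AL08]. Lemma 4.5 uses dyadic truncation in the manner of Maz'ya [Maz11], and level sets are used to bound electrical flows in [KM11]. Theorem 5.6 adapts the usual proof of Cheeger's inequality [SJ89].

## 7. Conclusions and Future Work

For eroding reciprocal influence, the expectation of [AAK+23] takes a precise form. Under our assumptions, arbitrarily slow erosion can sustain a fixed level of polarization exactly in those families of networks whose large sets fail to expand. On directed networks, erosion can create polarization despite both balance and expansion.

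We leave open a structural criterion for directed networks, a converse for rules that restore influence, and the correct logarithmic factor in Theorem 4.3.

## Appendix A. Proofs

For a reciprocal graph, Definition 2.2 gives
$$c(S)\ge h_\epsilon\big(\min\{\nu(S),1-\nu(S)\}-\epsilon\big)\quad\text{for every }S.\tag{5}$$
Also $\sum_{e\ni i}w^t_e\le\nu_i$. Under (A1) this sum is at most $(1-\theta)\nu_i$, so every vector $x$ satisfies
$$\sum_{e=\{i,j\}}w^t_e(x_i-x_j)^2\le2(1-\theta)\|x\|^2.\tag{6}$$

### Proof of Lemma 4.1

By (2), $\eta\,\mathcal I^t_{j,i}d^t_{i,j}=\mathcal I^t_{j,i}-\mathcal I^{t+1}_{j,i}$. Summing over $t$ gives the first bound, and (1) then gives the second. So beliefs converge. Influences converge because they are non-increasing. If $\mathcal I^\infty_{j,i}>0$, the first bound forces $d^t_{i,j}\to0$. ∎

### Proof of Lemma 4.2

At most a fraction $r\xi$ of the agents lies outside the camp. Whenever the camp lies in a single bin, $\rho\le K\sum_{a\ne b}p_ap_b\le2Kr\xi$. This holds in the limit. If the camp's belief is not borderline, it also holds at all large times. ∎

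### Proof of Lemma 4.4

Constants in this proof depend only on $\theta$ and $\kappa$.

*Variance.* Let $\sigma_t^2$ be the variance of $B^t$ under $\nu$, and let $\mathcal E_t=\sum_ew_e^t(d^t_e)^2$. Write (1) as $B^{t+1}=B^t-L_tB^t$. The operator $L_t$ is self-adjoint for $\nu$, with quadratic form $\sum_e\beta^t_ew^t_e(x_i-x_j)^2$. By (6) its spectrum lies in $[0,2(1-\theta)]$. Hence $\|x-L_tx\|^2\le\|x\|^2-2\theta\langle x,L_tx\rangle$, and so
$$\sigma_{t+1}^2\le\sigma_t^2-2\theta\kappa\,\mathcal E_t.\tag{7}$$

*Energy.* Let $\Phi(z)=z^2/2-|z|^3/3$ for the confirmation-bias update, and $\Phi(z)=z^2/2$ for the classical one. On $[-1,1]$ we have $z^2/6\le\Phi\le z^2/2$ and $\Phi''\le1$. Put
$$\mathcal H_t=\sum_ew^t_e\,\Phi(d^t_e).$$
By (1), the derivative of this sum with respect to $B_i^t$ is $-\nu_i\delta^t_i$. Taylor's formula and (6) give
$$\sum_ew^t_e\Phi(d^{t+1}_e)\le\mathcal H_t-\theta\|\delta^t\|^2.$$
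By (2), $\mathcal H_{t+1}$ equals the left side minus $\eta D$, where $D=\sum_ew^t_ed^t_e\Phi(d_e^{t+1})\ge0$. Since $(d^{t+1}_e)^2\ge\frac12(d^t_e)^2-(\delta^t_i-\delta^t_j)^2$, we have
$$D\ge\tfrac1{12}\sum_ew^t_e(d^t_e)^3-\tfrac13\|\delta^t\|^2\ge\tfrac1{12}\mathcal H_t^{3/2}-\tfrac13\|\delta^t\|^2.$$
The last step uses Hölder's inequality and $\sum_ew_e^t\le1$. Since $\eta D\ge\theta\eta D$, we obtain
$$\mathcal H_{t+1}\le\mathcal H_t-\frac\theta2\|\delta^t\|^2-\frac{\theta\eta}{12}\mathcal H_t^{3/2}.\tag{8}$$

*Two decay rates.* The sequence $\mathcal H_t$ is non-increasing, and (7) bounds its sum by a constant. So $\mathcal H_t=O(1/(t+1))$.

While $\mathcal H_{t+1}>0$, (8) and the convexity of $z^{-1/2}$ give $\mathcal H_{t+1}^{-1/2}\ge\mathcal H_t^{-1/2}+\theta\eta/24$. So also $\mathcal H_t=O((\eta t)^{-2})$ for $t\ge1$.

Split time into blocks $2^j-1\le t<2^{j+1}-1$, for $j\ge0$. By Cauchy–Schwarz and (8), the sum of $\|\delta^t\|$ over block $j$ is at most
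$$\big(2^{j+1}\mathcal H_{2^j-1}/\theta\big)^{1/2}=O\big(\min\{1,\,2^{-j/2}/\eta\}\big).$$
On this block $\log(t+2)=O(j+1)$. Summing over $j$ proves the lemma. ∎

### Proof of Lemma 4.5

Omit the superscript $t$ and put $J=\|\delta\|/\kappa$. For a level set $W=\{i:B_i>s\}$, reciprocity gives $\sum_{i\in W}\nu_i\delta_i=-\sum_{e\in\partial W}\beta_ew_ed_e$. Hence
$$\mathrm{tr}(\{B>s\})\le J\quad\text{for every }s.\tag{9}$$
The same bound holds for the sets $\{B<s\}$.

Let $s_0$ be a $\nu$-median of $B$ on $X$. We bound the traffic on the edges of $\partial S$ that have an end above $s_0$. Edges with an end below $s_0$ are handled symmetrically, and the remaining edges carry no traffic.

Let $g(U)$ denote the left side of (3), and let $U_s=\{i\in X:B_i>s\}$. Condition (3) applies to $U_s$ for every $s\ge s_0$. Also $g(U_{s_0})\le2\nu(U_{s_0})\le1$. For $1\le l\le N$, let $s_l$ be the least $s\ge s_0$ with $g(U_s)\le2^{-l}$.

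Fix $0\le l<N$ and put $H=s_{l+1}-s_l$. Truncate all beliefs to $[s_l,s_{l+1}]$, and let $z_e\le d_e$ be the resulting disagreement on $e$. By (9),
$$Y:=\sum_ew_ez_e^2\le\sum_ew_ed_ez_e=\int_{s_l}^{s_{l+1}}\mathrm{tr}(\{B>s\})\,ds\le JH.$$

For $s_l\le s<s_{l+1}$ we have $g(U_s)>2^{-l-1}$. Every edge inside $X$ with $z_e>0$ has an end in $U_{s_l}$, so these edges have total $w$-weight at most $\nu(U_{s_l})\le2^{-l}/\lambda$. Integrating (3) and applying Cauchy–Schwarz gives
$$2^{-l-1}H\le20\sum_{e\subseteq X}w_ez_e\le20\sqrt{2^{-l}JH/\lambda}.$$
Thus $H\le1600\cdot2^lJ/\lambda$, and so $Y\le1600\cdot2^lJ^2/\lambda$.

Now classify the edges of $\partial S$ that have an end above $s_0$. Recall that the end outside $S$ belongs to $X$.

- Edges with both beliefs in $(s_l,s_{l+1}]$ have total $w$-weight at most $g(U_{s_l})\le2^{-l}$, and on them $z_e=d_e$. Their traffic is at most $\sqrt{2^{-l}Y}\le40J/\sqrt\lambda$, for each $l<N$.
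- Edges with both beliefs above $s_N$ have total $w$-weight, and hence traffic, at most $2^{-N}$.
- Every other such edge leaves one of the $N+1$ sets $\{B>s_l\}$. By (9), these edges carry traffic at most $(N+1)J$.

The total is at most $42NJ/\sqrt\lambda+2^{-N}$. Doubling it proves the lemma. ∎

### Proof of Theorem 4.3

Put $\lambda=h_\epsilon$. We may assume $\eta\le1/2$, since otherwise the bound is trivial for large $C$. Then $w^{t+1}\le w^t\le2w^{t+1}$.

*Pruning.* Start with the core $X=\mathcal A$. At each time $t=0,1,\dots$, repeatedly remove from $X$ any nonempty set $U$ with
$$\nu(U)\le\nu(X)/2\quad\text{and}\quad w^t(U,X\setminus U)<\tfrac\lambda6\,\nu(U),$$
until there is none. Call the result $X_t$. The core is never empty, and only finitely many removals ever occur.

If the removed weight ever exceeds $1/2$, let $Q$ be the union of the removed sets up to and including the first removal at which this happens. Otherwise let $Q$ be the union of all removed sets. In both cases $\nu(Q)\le3/4$. Let $T$ be the time of the last removal contributing to $Q$, or $T=0$ if there is none.

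Each edge of $\partial Q$ joined some removed set to the rest of the core at the time of its removal. Since influences do not increase,
$$w^T(\partial Q)\le\lambda\,\nu(Q)/6.$$
Moreover, $X_t\supseteq\mathcal A\setminus Q$ for all $t<T$.

*A minimum cut around $Q$.* Define
$$\Theta_t=\min_{S\supseteq Q}\big[w^t(\partial S)+\lambda\,\nu(S\setminus Q)\big].$$
Taking $S=Q$ gives $\Theta_T\le\lambda\nu(Q)/6$. The function $p\mapsto\min\{p,1-p\}$ is $1$-Lipschitz, so (5) gives
$$\Theta_0\ge\lambda\big(\min\{\nu(Q),1-\nu(Q)\}-\epsilon\big)\ge\lambda\big(\nu(Q)/3-\epsilon\big).$$
Therefore
$$\nu(Q)\le6\epsilon+\frac6\lambda(\Theta_0-\Theta_T).\tag{10}$$

*Erosion of the minimum cut.* Fix $t<T$ and let $S$ attain $\Theta_{t+1}$. Using the same $S$ at time $t$ shows that
$$\Theta_t-\Theta_{t+1}\le\eta\,\mathrm{tr}^t(S).$$

We verify (3) for this $S$ and for $X=X_t$, which contains $\mathcal A\setminus S$. Let $U\subseteq X_t$ with $\nu(U)\le\nu(X_t)/2$, and put $W=w^t(U,X_t\setminus U)$. Pruning at time $t$ has finished, so $\lambda\nu(U)\le6W$. Comparing the minimizer $S$ with $S\cup U$ gives
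$$w^{t+1}(U\setminus S,S)\le w^{t+1}\big(U\setminus S,\ \mathcal A\setminus(S\cup U)\big)+\lambda\nu(U)\le7W.$$
Hence $w^t(U\setminus S,S)\le14W$, and (3) follows.

Apply Lemma 4.5 with $N=\lceil2\log_2(t+2)\rceil$, sum over $t<T$, and use Lemma 4.4. This gives
$$\Theta_0-\Theta_T\le C'\eta\log^2(2/\eta)/\sqrt\lambda$$
for some $C'=C'(\theta,\kappa)$. By (10),
$$\nu(Q)\le\xi:=6\epsilon+6C'\eta\log^2(2/\eta)\,\lambda^{-3/2}.$$

*Conclusion.* It suffices to find a camp of weight at least $1-2\xi$. This is trivial if $\xi\ge1/2$. Otherwise $\nu(Q)<1/2$, so $Q$ contains all removed sets, and $X=\mathcal A\setminus Q$ is the final core.

Letting $t\to\infty$ gives $w^\infty(U,X\setminus U)>0$ for every nonempty $U\subseteq X$ with $\nu(U)\le\nu(X)/2$. So $X$ is connected by edges of positive limit influence. By Lemma 4.1 it lies in a single camp. ∎

### Proof of Proposition 5.1

Multiply (1) by $\nu_i$ and sum over $i\in S$ and over time. Terms from edges inside $S$ cancel. By Lemma 4.1, each $e\in\partial S$ contributes at most $w^0_e/\eta$ in absolute value. ∎

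### Proof of Theorem 5.2 and Corollary 5.3

Part 1 follows from Theorem 4.3 and Lemma 4.2.

For part 2, note that $h_\epsilon<1$, so some set $S$ attains it. Give the agents of $S$ the midpoint of the last bin, and all other agents the midpoint of the first bin. The distance between these values lies in $[1/2,1-\ell]$, so (A2) holds.

Agents of $S$ never rise above their initial belief, and the others never fall below theirs. Leaving the initial bin requires a displacement of at least $\ell/2$. By Proposition 5.1, on each side of the cut, the agents outside their initial bin at time $t$ have weight at most
$$\frac{2c(S)}{\ell\eta}\le\frac{\nu(S)}2.$$
So the first bin contains a fraction at least $1/(4r)$ of the agents, and the last bin a fraction at least $\epsilon/(2r)$. Since $\alpha<2$,
$$\rho(B^t)\ge K\,(4r)^{-3}\cdot\frac\epsilon{2r}\cdot\frac12=\frac{K\epsilon}{(4r)^4}.$$

For the corollary, suppose first that all the infima are positive. Apply part 1, and let $\eta\to0$ and then $\epsilon\to0$. If instead the infimum is $0$ for some $\epsilon$, then for every $\eta$ part 2 applies to some member of $\mathcal F$. ∎

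### Proof of Theorem 5.4

**Part 1.** Here $c(S)/\nu(S)=f\,(1-\nu(S))$, so $h_\epsilon=f/2$. Let $D_t=\max B^t-\min B^t$ and $f_t=f\prod_{s<t}(1-\eta D_s)$.

All influences at time $t$ are at least $f_t$. So every entry of the stochastic matrix in (1) is at least $\kappa f_t/|\mathcal A|$, which gives $D_{t+1}\le(1-\kappa f_t)D_t$. It follows that $\kappa f_t-\eta D_t$ is non-decreasing. Its initial value is positive, so $f_t$ is bounded away from $0$ and $D_t\to0$.

**Part 2.** Put
$$L=\log\log n,\qquad q=\lfloor\sqrt n/L\rfloor,\qquad T=\lfloor n^2/L\rfloor.$$
Take a cycle on $\mathbb Z_n$ with influences $1/2$. For each $i$, add an observer $o_i$ joined to $i-q$ and to $i+q$ with influence $1/n$. Cycle agents have $m_i=5$, observers have $m_{o_i}=3$, and $M=8n$.

Let $S$ be nonempty with $\nu(S)\le1/2$. If $S$ splits the cycle, then $c(S)\ge1/M$. Otherwise $S$ contains only observers, and $c(S)/\nu(S)=2/(3n)$. Hence $h\ge1/(4n)$.

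Write $x^t_i$ for the beliefs on the cycle. Both $i$ and $o_i$ start at
$$x_i^0=\tfrac12+\tfrac14\cos(2\pi i/n).$$
We show that all but $o(n)$ observers stay within $o(1)$ of their initial beliefs forever. This suffices. Indeed, the observers have total weight $3/8$, and the distribution of their initial beliefs converges to an atomless law with support $[1/4,3/4]$.

*Step 1: there is little motion before time $T$.* Let $G_t=\sum_i(x^t_{i+1}-x^t_i)^2$, so that $G_0=O(1/n)$. The observer edges contribute $O(q^2/n^2)=o(1/n)$ to $M\mathcal H_0$. By (8), for all $t$,
$$M\mathcal H_t\le G_0/4+o(1/n)=O(1/n).\tag{11}$$
Put $\tau_v=\sum_{t<T}|\delta^t_v|$ for each agent $v$. Cauchy–Schwarz, (8) and (11) give
$$\sum_v\tau_v^2=o(n),\qquad\sum_{t<T}\sum_e\mathcal I^t_e(d^t_e)^2=o(n).\tag{12}$$
In particular, $\sum_v\tau_v=o(n)$.

*Step 2: the cycle barely erodes.* For a cycle edge $e$, let $F_e=\sum_{t<T}\beta^t_e\mathcal I^t_ed^t_e$. By Cauchy–Schwarz and (11), $\sum_eF_e=O(T)$. So some cycle edge $e'$ has $F_{e'}=O(n)$.

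Given another cycle edge $e$, take an arc between $e$ and $e'$, together with the observers having the same indices. The edges leaving this set are $e$, $e'$, and at most $4q$ observer edges. Summing $m_v\delta^t_v$ over the set and using Lemma 4.1 gives
$$F_e\le F_{e'}+5\sum_v\tau_v+\frac{4q}{n\eta}.$$
Since $\beta\ge1/2$, the influence that $e$ loses by time $T$ is at most $2\eta F_e=O(\eta n+q/n)=o(1)$.

*Step 3: most observers lose one edge.* For $t\le T$, Step 2 and (11) show that each cycle edge has $d^t_e=O(n^{-1/2})$. Hence $\Phi(d^t_e)\ge(1-o(1))(d^t_e)^2/2$. Using (11) again gives $G_t\le G_0+o(1/n)$.

Let $z^t=x^t-x^0$. Summation by parts gives, uniformly for $t\le T$,
$$\sum_i(z^t_{i+1}-z^t_i)^2=G_t-G_0+2\sum_iz^t_i\,(x^0_{i+1}-2x^0_i+x^0_{i-1})=o(1/n),$$
because $|z^t_i|\le\tau_i$ and the second differences are $O(n^{-2})$. Consequently $\sum_i(z^t_{i+q}-z^t_{i-q})^2=o(q^2/n)$. So for all but $o(n)$ indices $i$, the average of $|z^t_{i+q}-z^t_{i-q}|$ over $t<T$ is $o(q/n)$.

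On the other hand, $|x^0_{i+q}-x^0_{i-q}|\ge2|\sin(2\pi i/n)|\,q/n$. Fix $\zeta>0$. For all but $o(n)$ of the indices with $|\sin(2\pi i/n)|\ge\zeta$, we obtain
$$\sum_{t<T}|x^t_{i+q}-x^t_{i-q}|\ge\zeta Tq/n.$$
One of the two edges of $o_i$ accumulates at least half of this disagreement. Since $\eta Tq/n\sim\log^2n/L^2$, its influence at time $T$ is at most $\exp(-\zeta\eta Tq/(2n))=o(\eta)$. Letting $\zeta\to0$ slowly extends this to all but $o(n)$ observers.

*Step 4: they also lose the other edge.* Let $I_1^t,I_2^t$ and $d_1^t,d_2^t$ be the influences and disagreements on the two edges of an observer $o$. By (1) and $1-\beta\le d$,
$$|I^t_1d^t_1-I^t_2d^t_2|\le3|\delta^t_o|+I^t_1(d^t_1)^2+I^t_2(d^t_2)^2.$$
The two influences start equal, so (2) gives
$$|I^T_1-I^T_2|\le\eta\Big(3\tau_o+\sum_{t<T}\big[I^t_1(d^t_1)^2+I^t_2(d^t_2)^2\big]\Big).$$
By (12), the expression in parentheses is $o(1)$ for all but $o(n)$ observers. Together with Step 3, all but $o(n)$ observers have $\tau_o=o(1)$ and $I_1^T+I_2^T=o(\eta)$. By Lemma 4.1, their total motion after time $T$ is also $o(1)$. ∎

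### Proof of Theorem 5.5

Let $a=0.12$ and choose $T\ge1$ with $(1-\eta a)^T\le\eta/100$. Say that $i$ *listens to $j$ with $p$ units* if $\mathcal I_{j,i}=p/8$.

*Construction.* The network consists of a positive half, a mirror copy of it, and a set of *hub* agents. The positive half has three parts.

- The *reservoir* is a complete binary tree of depth $T$. Each internal node listens to each of its children with one unit.
- Agent $v_{-1}$ listens to the root of the reservoir with one unit, and agent $v_0$ listens to $v_{-1}$ with one unit.
- The *followers* form a tree with levels $1,\dots,2L$, for a large $L$. Level $1$ is a single agent, whose parent is $v_0$. An agent on an odd level listens to its parent with two units and has one child. An agent on an even level listens to its parent with three units and has two children, unless it is on the last level.

In addition, every reservoir leaf, every follower, $v_{-1}$ and $v_0$ listen with one unit to a hub agent of their own. The mirror image of an agent listens to the same hub agent. There are thus $N=2^{L+1}+2^T$ hub agents.

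So far, each last-level follower receives four more units than it exerts. Each internal reservoir node and $v_{-1}$ receive one more unit than they exert. The other agents of the positive half are balanced. The excess totals $4\cdot2^{L-1}+2^T=N$ units. Assign one excess unit to each hub agent, which listens with one unit to the agent concerned and with one unit to its mirror image.

Finally, connect the hub by a $4$-regular graph, with one unit in each direction on each edge. Choose it so that every set of $x\le N/2$ hub agents has at least $c_0x$ edges to the rest of the hub. Such graphs exist for all large $N$, with an absolute constant $c_0>0$ [Bol88]. The resulting network is a circulation with $m_i\le7$.

*Conductance.* Every agent outside the hub is adjacent to a hub agent, and each hub agent is adjacent to at most four agents outside the hub. Given a cut, take a side that contains at most half of the hub. Suppose it has $x_1$ hub agents and $x_2$ other agents. The cut then separates at least $\max\{c_0x_1,\,x_2-4x_1\}$ adjacent pairs, which is at least a constant times $x_1+x_2$. By balance, the influence across the cut is the same in both directions. Hence $h\ge h_*$ for an absolute constant $h_*>0$.

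*Initial beliefs.* Write $y=B-1/2$. In the positive half, put $y=4a$ on the reservoir, $y=2a$ at $v_{-1}$, $y=a$ at $v_0$, and $y=0$ on the followers. Use the opposite values in the mirror half, and $y=0$ on the hub. The number of agents with $y\ne0$ depends only on $\eta$. By symmetry, the hub stays at $y=0$ forever.

*Two agents become stubborn.* The root of the reservoir keeps its belief through time $T$. Until then, each of $v_{-1}$ and $v_0$ lies midway between its two sources, whose influences erode equally. So neither agent moves. At time $T$ all four of these influences are at most $(1-\eta a)^T/8$. By Lemma 4.1, both agents remain within $0.01$ of their initial beliefs forever.

*The followers stay ordered.* Let $v_0,v_1,v_2,\dots$ be a path down the follower tree. Write $y_l$ for the value at $v_l$, and $I_l$ and $J_l$ for the influences on it of $v_{l-1}$ and of its hub agent. Let $g_l=y_{l-1}-y_l$. The function $\phi=\Phi'$ is nonnegative and $1$-Lipschitz on $[0,1]$, with $\phi(0)=0$. For $l\ge0$,
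$$y^{t+1}_l=y^t_l+\tfrac13\big(I^t_l\,\phi(g^t_l)-J^t_l\,\phi(y^t_l)\big).\tag{13}$$

We claim that at all times $y_{l-1}\ge y_l\ge0$ for $l\ge0$, and $J_{l-1}\le J_l$ for $l\ge1$. The claim holds initially, and its case $l=0$ holds forever by the previous paragraph. Assume it at time $t$, and let $l\ge1$. Then $y^{t+1}_l\ge0$, and (2) preserves $J_{l-1}\le J_l$. Moreover, (13) gives
$$g^{t+1}_l\ge g^t_l-\tfrac13J^t_l\big(\phi(y^t_{l-1})-\phi(y^t_l)\big)-\tfrac13I^t_l\,\phi(g^t_l)\ge\big(1-\tfrac13(I^t_l+J^t_l)\big)g^t_l\ge0.$$
This proves the claim.

*The parent edges survive.* By the claim, $y_l$ and $g_l$ lie in $[0,0.13]$ for $l\ge1$. So $\phi(g_l)\ge\frac34g_l$. Sum (13) over time and apply Lemma 4.1 to the hub edge:
$$I^0_l-I^\infty_l\le\tfrac43\eta\sum_tI^t_l\,\phi(g^t_l)\le\tfrac43\eta\Big(0.39+\frac1{8\eta}\Big)<\tfrac14\le I^0_l.$$
Thus every parent edge has positive limit influence. By Lemma 4.1, all followers in the positive half share the limit belief of $v_0$, which lies in $[0.61,0.63]$. Their mirror images converge to the reflected value. As $L\to\infty$, the hub and each of the two follower trees contain a fraction of the agents tending to $1/3$. ∎

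### Proof of Theorem 5.6

Put $\lambda=h_\epsilon$ and $\xi=b/\eta$. We may assume $\xi\le1/4$, since otherwise the bound is trivial. In this proof let
$$w^t_e=w^0_e\prod_{s<t}(1-\eta d^s_e),\qquad\mathcal E_t=\sum_ew^t_e(d^t_e)^2,\qquad R_t=\sum_{s<t}\sqrt{\mathcal E_s},$$
where $e$ ranges over edges inside $\mathcal A$. By (4), $Mw^t_e$ is a lower bound on the actual influence.

*Effect of the bots.* Let $u^t_i$ be the contribution of the bots to $B_i^{t+1}-B_i^t$, and let $\xi_t=\sum_i\nu_i|u^t_i|$. Telescoping (2) gives $\sum_t\xi_t\le\xi$. So the mean belief stays within $\xi$ of $\mu$.

The argument for (7) bounds the variance of $B^{t+1}-u^t$. Both this vector and $B^{t+1}$ have entries in $[0,1]$. Hence
$$\sigma^2_{t+1}\le\sigma^2_t-2\theta\kappa\,\mathcal E_t+2\xi_t.\tag{14}$$

*Erosion of cuts.* We have $\sqrt{w^t_e}-\sqrt{w^{t+1}_e}\le\eta\sqrt{w^t_e}\,d^t_e$. The triangle inequality in $\ell_2(\partial S)$ then gives
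$$\sqrt{c(S)}\le\sqrt{w^t(\partial S)}+\eta R_t.$$
Set
$$R=\frac6{\theta\kappa\lambda},\qquad\epsilon'=\epsilon+\frac{2\eta^2R^2}\lambda,\qquad\Lambda=4\epsilon'+\xi.$$
If $R_t\le R$, then by (5) every $S$ with $\nu(S)\le1/2$ satisfies
$$w^t(\partial S)\ge c(S)/2-\eta^2R^2\ge\tfrac\lambda2\big(\nu(S)-\epsilon'\big).\tag{15}$$

*A Cheeger step.* Suppose that $R_t\le R$ and $\sigma_t^2\ge\Lambda$. Let $s_0$ be a $\nu$-median of $B^t$. Let $f$ and $g$ be the positive and negative parts of $B^t-s_0$, and let $V=\|B^t-s_0\|\ge\sigma_t$. Integrating (15) over the level sets of $f^2$ and $g^2$ gives
$$\begin{aligned}\tfrac\lambda2(V^2-2\epsilon')&\le\sum_{e=\{i,j\}}w^t_e\big(|f_i^2-f_j^2|+|g_i^2-g_j^2|\big)\\&\le\sum_{e=\{i,j\}}w^t_ed^t_e\big(|B^t_i-s_0|+|B^t_j-s_0|\big)\le V\sqrt{2\mathcal E_t}.\end{aligned}$$
Since $V^2\ge4\epsilon'$, it follows that $\sqrt{\mathcal E_t}\ge\lambda\sigma_t/6$. Combining this with (14) and with $\sigma_t^2-\sigma_{t+1}^2\le2\sigma_t(\sigma_t-\sigma_{t+1})$ yields
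$$\frac{\lambda\sqrt\Lambda}6\le\sqrt{\mathcal E_t}\le\frac{6\mathcal E_t}{\lambda\sigma_t}\le R\Big(\sigma_t-\sigma_{t+1}+\frac{\xi_t}{\sqrt\Lambda}\Big).\tag{16}$$

*Conclusion.* Suppose that $\sigma_t^2\ge\Lambda$ for all $t$. By induction, summing the upper bound in (16) gives $R_t\le R(\sigma_0+\sqrt\xi)\le R$ for every $t$. But the lower bound in (16) then forces $R_t\to\infty$, a contradiction.

So $\sigma_T^2<\Lambda$ for some $T$. By (14), $\sigma_t^2\le\Lambda+2\xi$ for all $t\ge T$. For these $t$,
$$\|B^t-\mu\|^2\le\Lambda+2\xi+\xi^2\le4\epsilon+\frac{288\,\eta^2}{\theta^2\kappa^2\lambda^3}+4\xi.\qquad∎$$
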